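# MARGINAL VALUES AND SECOND-ORDER MULTIPLIERS BY LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Rockafellar's second-order estimates for the subgradients and subderivatives of the optimal value function of a nonlinear program. The hypotheses are the original ones: finite dimensions, $\mathscr C^2$ data, right-hand side perturbations and inf-boundedness. The multipliers are obtained as limits of normalized least-squares residuals. One Taylor expansion handles normal and abnormal multipliers together, so neither augmented Lagrangians nor the approximation of horizontal normals to an epigraph is needed. The same expansion yields Rockafellar's necessary conditions at a local solution, under his second-order constraint qualification or under calmness.

*Key words:* Marginal Values, Second-Order Conditions, Fritz John Multipliers, Proximal Normals.

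## 1. Introduction

Given functions $f_0,\dots,f_m$ of class $\mathscr C^2$ on $\mathbf R^n$, associate with each $u\in\mathbf R^m$ the problem

$$(\mathrm P_u)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_i(x)+u_i\begin{cases}\le 0,& 1\le i\le s,\\ =0,& s<i\le m.\end{cases}$$

Write $F(u)$ for its feasible set, $p(u)$ for its optimal value and $X(u)$ for its set of solutions. The family is *inf-bounded* if, for all $u$ and all $\alpha\in\mathbf R$, some neighborhood $U$ of $u$ makes

$$\bigcup_{u'\in U}\{x\in F(u')\mid f_0(x)\le\alpha\}\quad\text{bounded.}\tag{1.1}$$

Under (1.1), if $u^k\to u$, $x^k\in F(u^k)$ and $\limsup f_0(x^k)\le\alpha$, then $\{x^k\}$ is bounded, and its cluster points $x$ satisfy $x\in F(u)$ and $f_0(x)\le\alpha$. Hence $p$ is lower semicontinuous and never $-\infty$, and $X(u)$ is nonempty and compact when $p(u)<\infty$.

At such a point $u$, the subderivatives, subgradients and singular subgradients of $p$ (see [6, 12, 14]) are

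$$p^\uparrow(u;h)=\sup_{\epsilon>0}\ \limsup_{\substack{t\to0^+\\ (u',p(u'))\to(u,p(u))}}\ \inf_{|h'-h|\le\epsilon}\frac{p(u'+th')-p(u')}{t},\tag{1.2}$$

$$\begin{aligned}\partial p(u)&=\{y\mid y\cdot h\le p^\uparrow(u;h)\text{ for all }h\},\\ \partial^0p(u)&=\{y\mid y\cdot h\le0\text{ whenever }p^\uparrow(u;h)<\infty\}.\end{aligned}\tag{1.3}$$

Gauvin [8] estimated $\partial p(u)$ by first-order multipliers, under the Mangasarian–Fromovitz condition. Later first-order work is reviewed in [4]. Rockafellar [14] showed that it is enough to use multipliers that also pass a second-order test, which we now describe.

For $x\in F(u)$ let $I(u,x)=\{i\ge1\mid f_i(x)+u_i=0\}$. For any index set $I$ and point $\xi$ let

$$Z_I(\xi)=\{w\in\mathbf R^n\mid\nabla f_i(\xi)\cdot w=0\text{ for all }i\in I\}.$$

Let $\mathcal M(u,x)$ consist of all limits of subspaces $Z_{I(u,x)}(\xi^k)$ with $\xi^k\to x$. The distance between two subspaces is taken to be that between their orthogonal projection matrices, so the subspaces form a compact metric space. This gives the convergence used in [14], because $\operatorname{dist}(z,M)^2=|z|^2-z\cdot Pz$ when $P$ projects onto $M$.

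For $\eta=(y_0,y)\in\mathbf R\times\mathbf R^m$ put $L(x,\eta)=\sum_{i=0}^m y_if_i(x)$. For $x\in F(u)$, let $\Lambda(u,x)$ be the cone of all $\eta$ such that

$$y_i\ge0\ \ (0\le i\le s),\qquad y_i[f_i(x)+u_i]=0\ \ (1\le i\le m),\qquad\nabla_xL(x,\eta)=0,\tag{1.4}$$

$$\nabla_x^2L(x,\eta)\text{ is positive semidefinite on some }M\in\mathcal M(u,x).\tag{1.5}$$

The multiplier sets of [14] are two sections of this cone:

$$K^2(u,x)=\{y\mid(1,y)\in\Lambda(u,x)\},\qquad K_0^2(u,x)=\{y\mid(0,y)\in\Lambda(u,x)\}.$$

A cone is *pointed* if no sum of one or more of its nonzero elements vanishes. We write $0^+Y$ for the set of limits of $t_ky^k$ with $y^k\in Y$ and $t_k\to0^+$, and we set $\sup\emptyset=-\infty$.

**Theorem 1** (Rockafellar [14, Theorem 6]). *Assume (1.1) and $p(u)<\infty$, and put*

$$Y=\bigcup_{x\in X(u)}K^2(u,x),\qquad Y_0=\bigcup_{x\in X(u)}K_0^2(u,x),$$

$$H=\{h\mid y\cdot h<0\text{ for all nonzero }y\in Y_0\}.$$

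(a) *$Y$ is closed, and $Y_0$ is a closed cone containing $0$ and $0^+Y$.*

(b) *$\partial p(u)\subset\operatorname{cl}\operatorname{co}[Y+Y_0]$.*

(c) *$Y=\emptyset\ \Rightarrow\ \partial p(u)=\emptyset\ \Rightarrow\ \{0\}\ne\partial^0p(u)\subset\operatorname{cl}\operatorname{co}Y_0$.*

(d) *If $y\cdot h\le0$ for all $y\in Y_0$, then $p^\uparrow(u;h)\le\sup_{y\in Y}y\cdot h$.*

(e) *$H\subset\operatorname{int}\{h\mid p^\uparrow(u;h)<\infty\}$.*

(f) *$H\ne\emptyset$ exactly when $Y_0$ is pointed, as it is if $s=m$. When $Y_0$ is pointed, so is $\partial^0p(u)$, and*

$$\partial p(u)\subset\operatorname{co}[Y+Y_0],\qquad\partial^0p(u)\subset\operatorname{co}Y_0.$$

(The restriction to nonzero $y$ in $H$ is omitted in [14, (5.27)] but is intended; compare [14, (2.23)].)

The proof in [14] starts from a formula, imported from [13], that expresses $\partial p(u)$ by limits of augmented Lagrangian multipliers. It then removes a growth condition from that formula, expands the augmented Lagrangian, and passes to the limit for normal and abnormal multipliers in turn. We have found no later proof of the full theorem. One can be assembled from the subgradient theory in [15, Chapters 6 and 8], using proximal subgradients in place of the augmented Lagrangian. Both routes depend on two facts. The first is the polarity between Clarke tangents and limits of proximal normals [6]. The second is the theorem of [13] that horizontal normals to an epigraph can be approximated by nonhorizontal ones, for which Radulescu and Clarke [11] gave a simple proof.

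The proof below eliminates the second fact. Every proximal normal to the epigraph of $p$, horizontal or not, is already a second-order multiplier, up to the sign convention for $y_0$. To see this in the horizontal case one has only to choose between the directions $w$ and $-w$ (Proposition 2). The first fact is proved directly from (1.2) in Section 3. All parts of Theorem 1 are then read off in Section 4 from one inclusion between cones. Section 5 obtains the necessary conditions [14, Theorems 7 and 8] without using $p$. Beyond calculus and compactness, we assume only the separation and bipolar theorems in finite dimensions and the compactness of the convex hull of a compact set.

The individual devices have earlier sources. Least squares with a target value for the objective goes back to Morrison [10], and Cartis, Gould and Toint [5] use it to reach approximate second-order critical points. Multipliers arise as normalized penalty residuals in McShane [9], and a target just below the optimal value is used by Clarke [7]. Penalty derivations of second-order conditions on subspaces are given by Arutyunov [3] and by Andreani and coauthors [1, 2]; the quartic term in Section 5 is standard in that work. Propositions 4 and 5 are a version of Clarke's polarity argument and are not claimed as new results. Our contribution is the direct treatment of horizontal normals and the shorter proof that results.

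## 2. Multiplier vectors and least-squares residuals

This section does not use (1.1). We begin with the semicontinuity of $\Lambda$, which combines the three limit relations in [14, Proposition 6].

**Proposition 1.** *Suppose $x^k\in F(u^k)$, $\eta^k\in\Lambda(u^k,x^k)$ and $(u^k,x^k,\eta^k)\to(u,x,\eta)$. Then $x\in F(u)$ and $\eta\in\Lambda(u,x)$.*

**Proof.** Feasibility and (1.4) pass to the limit. For large $k$, the set $I_k=I(u^k,x^k)$ is contained in $I=I(u,x)$. Let $M^k\in\mathcal M(u^k,x^k)$ be a subspace as in (1.5) for $\eta^k$. Choose $\xi^k$ within $1/k$ of $x^k$ such that $Z_{I_k}(\xi^k)$ is within $1/k$ of $M^k$. Along a subsequence, $M^k\to M'$ and $Z_I(\xi^k)\to M\in\mathcal M(u,x)$. Since $Z_I(\xi^k)\subset Z_{I_k}(\xi^k)$, we have $M\subset M'$. By continuity $\nabla_x^2L(x,\eta)$ is positive semidefinite on $M'$, hence on $M$. ∎

We now treat the objective as one more inequality. For $a=(a_0,a')=(a_0,a_1,\dots,a_m)$ define the *residual* $r(x,a)\in\mathbf R^{1+m}$ by

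$$r_i(x,a)=\begin{cases}\max\{f_i(x)+a_i,0\},&0\le i\le s,\\ f_i(x)+a_i,&s<i\le m.\end{cases}\tag{2.1}$$

Directly from this definition,

$$r(x,a)=(y_0,y)\quad\Rightarrow\quad x\in F(a'-y)\ \text{ and }\ f_0(x)\le y_0-a_0.\tag{2.2}$$

**Proposition 2.** *If $x$ is a local minimizer of $|r(\cdot,a)|^2$, then $\eta=(y_0,y)=r(x,a)$ belongs to $\Lambda(a'-y,x)$.*

**Proof.** Let $I=I(a'-y,x)$. An index $i\ge1$ outside $I$ has $i\le s$ and $f_i(x)+a_i<0$, so $r_i(\cdot,a)$ vanishes near $x$. The function $|r(\cdot,a)|^2$ is differentiable, with gradient $2\nabla_xL(x,\eta)$ at $x$. Thus (1.4) holds. We verify (1.5) for $M=Z_I(x)$, which belongs to $\mathcal M(a'-y,x)$ by way of a constant sequence.

Let $w\in Z_I(x)$. Replacing $w$ by $-w$ does not change $w\cdot\nabla_x^2L(x,\eta)w$, so we may assume $\nabla f_0(x)\cdot w\le0$. Put

$$J=\{i\in\{0,\dots,m\}\mid\nabla f_i(x)\cdot w=0\}\supset I.$$

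We claim that for $i\notin J$ one has $y_i=0$ and $r_i(x+tw,a)=0$ for small $t>0$. For $i\ge1$ this was seen above. If $0\notin J$, then $\nabla f_0(x)\cdot w<0$, while

$$0=\nabla_xL(x,\eta)\cdot w=y_0\nabla f_0(x)\cdot w.$$

Hence $y_0=0$, and $f_0(x+tw)+a_0<f_0(x)+a_0\le0$ for small $t>0$, as claimed.

For $i\in J$, the increment $\delta_i=f_i(x+tw)-f_i(x)$ is $O(t^2)$, and (2.1) gives $|r_i(x+tw,a)|\le|y_i+\delta_i|$. Therefore, as $t\to0^+$,

$$\begin{aligned}0\le|r(x+tw,a)|^2-|\eta|^2&\le\sum_{i\in J}(2y_i\delta_i+\delta_i^2)\\ &=2[L(x+tw,\eta)-L(x,\eta)]+O(t^4)\\ &=t^2\,w\cdot\nabla_x^2L(x,\eta)w+o(t^2).\end{aligned}$$

Divide by $t^2$ and pass to the limit. ∎

**Remark.** It matters that $r_0$ is one-sided. Take $n=m=1$, $s=0$, $f_0(x)=x$, $f_1(x)=x^2$ and $a=(0,-\frac14)$. The two-sided sum $x^2+(x^2-\frac14)^2$ is least at $x=0$, with residual $(0,-\frac14)$. The corresponding Lagrangian $-\frac14x^2$ has a negative definite Hessian on $Z_{\{1\}}(0)=\mathbf R$.

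## 3. Subderivatives in terms of residuals

In this section and the next, assume (1.1) and fix $u$ with $p(u)<\infty$. Let

$$E=\{(a_0,a')\mid p(a')\le-a_0\},\qquad e=(-p(u),u),\qquad d(a)=\operatorname{dist}(a,E).$$

The set $E$ is a reflected copy of the epigraph of $p$, so it is closed. Moreover,

$$d(a)=\min_{x\in\mathbf R^n}|r(x,a)|.\tag{3.1}$$

Indeed, $a-r(x,a)\in E$ by (2.2), so $d(a)\le|r(x,a)|$ for all $x$. Conversely, let $b=(b_0,b')$ be a point of $E$ nearest to $a$, and take $x\in X(b')$. Then $r(x,b)=0$, whence $|r(x,a)|\le|a-b|=d(a)$.

Call $\eta=r(x,a)$ a *least residual at $a$* if $x$ attains the minimum in (3.1). In that case $|\eta|=d(a)$ and $a-\eta\in E$. Let $N$ be the set of all limits of $\eta^k/|\eta^k|$, where $\eta^k$ is a nonzero least residual at $a^k$ and $a^k\to e$. Finally, let

$$C=\bigcup_{x\in X(u)}\Lambda(u,x).$$

**Proposition 3.** *The cone $C$ is closed, and $\emptyset\ne N\subset C$.*

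**Proof.** Closedness follows from Proposition 1 and the compactness of $X(u)$. The points $e+(1/k,0)$ lie outside $E$, so $N\ne\emptyset$.

Let $\eta^k=r(x^k,a^k)$ be as in the definition of $N$, and write $a^k-\eta^k=(b_0^k,u^k)$. These points tend to $e$, since $|\eta^k|\le|a^k-e|$. By (2.2), $x^k\in F(u^k)$ and $f_0(x^k)\le-b_0^k\to p(u)$. Hence (1.1) gives a cluster point $x\in X(u)$ of $\{x^k\}$. Proposition 2 puts $\eta^k/|\eta^k|$ in $\Lambda(u^k,x^k)$, and Proposition 1 puts the limit in $\Lambda(u,x)$. ∎

The link between $N$ and $p^\uparrow$ comes from a mean value inequality.

**Proposition 4.** *If $b\in E$ and $b+v\notin E$, then at some point of the segment $[b,b+v]$ there is a nonzero least residual $\eta$ with*

$$\frac{\eta\cdot v}{|\eta|}\ge\frac{d(b+v)^2}{2|v|}.$$

**Proof.** Put $\delta=d(b+v)>0$. The continuous function $\tau\mapsto d(b+\tau v)^2-\tau\delta^2$ vanishes at $0$ and $1$, so it attains its minimum over $[0,1]$ at some $\tau<1$. Let $\eta$ be a least residual at $a=b+\tau v$. For small $\sigma>0$,

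$$|\eta+\sigma v|^2\ge d(a+\sigma v)^2\ge|\eta|^2+\sigma\delta^2.$$

Thus $2\eta\cdot v\ge\delta^2$. Also $|\eta|\le|a-b|\le|v|$. ∎

**Proposition 5.** *For $h\in\mathbf R^m$ and $\beta\in\mathbf R$,*

$$p^\uparrow(u;h)\le\beta\quad\Leftrightarrow\quad y\cdot h\le\beta y_0\ \text{ for all }(y_0,y)\in N.\tag{3.2}$$

**Proof.** Put $v=(-\beta,h)$. The right side says that $\eta\cdot v\le0$ for all $\eta\in N$.

Suppose it holds. Then $d(b+tv)/t\to0$ as $b\to e$ in $E$ and $t\to0^+$. Otherwise $d(b^k+t_kv)\ge\epsilon t_k$ along suitable sequences, for some $\epsilon>0$, and Proposition 4 would yield in the limit an $\eta\in N$ with $\eta\cdot v\ge\epsilon^2/(2|v|)$. Now take $b=(-p(u'),u')$, and write a point of $E$ nearest to $b+tv$ as $b+t(-\beta',h')$. Then

$$p(u'+th')\le p(u')+t\beta',$$

and $(\beta',h')\to(\beta,h)$ as $b\to e$ and $t\to0^+$. By (1.2), $p^\uparrow(u;h)\le\beta$.

Conversely, suppose $p^\uparrow(u;h)\le\beta$, and let $\eta=\lim\eta^k/|\eta^k|$ as in the definition of $N$. The points $b^k=a^k-\eta^k=(b_0^k,u^k)$ lie in $E$ and tend to $e$. With lower semicontinuity this gives $p(u^k)\to p(u)$. Fix $\epsilon>0$ and set $t_k=|\eta^k|^2$. By (1.2), for large $k$ there is an $h^k$ with $|h^k-h|\le\epsilon$ and

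$$p(u^k+t_kh^k)\le p(u^k)+t_k(\beta+\epsilon).$$

Thus $b^k+t_kv^k\in E$, where $v^k=(-\beta-\epsilon,h^k)$ is within $2\epsilon$ of $v$. It follows that $|\eta^k|=d(a^k)\le|\eta^k-t_kv^k|$. Squaring gives

$$\frac{\eta^k\cdot v^k}{|\eta^k|}\le\tfrac12|\eta^k|\,|v^k|^2\to0.$$

Hence $\eta\cdot v\le2\epsilon$ for every $\epsilon>0$. ∎

## 4. Estimates in terms of second-order multipliers

**Proof of Theorem 1.** Let $D$ be the closed convex cone generated by $N$. By (3.2) and the bipolar theorem, $D$ is the polar of $\{(-\beta,h)\mid p^\uparrow(u;h)\le\beta\}$. Definition (1.3) and Proposition 3 therefore give

$$\partial p(u)=\{y\mid(1,y)\in D\},\qquad\partial^0p(u)=\{y\mid(0,y)\in D\},\qquad D\subset\operatorname{cl}\operatorname{co}C.\tag{4.1}$$

The cone $C$ contains $0$, lies in the half-space $y_0\ge0$, and has sections $Y$ at $y_0=1$ and $Y_0$ at $y_0=0$. Its convex hull consists of the finite sums of its elements. Since $\operatorname{co}Y+\operatorname{co}Y_0=\operatorname{co}[Y+Y_0]$, it follows that

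$$(1,y)\in\operatorname{co}C\Leftrightarrow y\in\operatorname{co}[Y+Y_0],\qquad(0,y)\in\operatorname{co}C\Leftrightarrow y\in\operatorname{co}Y_0.\tag{4.2}$$

(a) Both sections of the closed cone $C$ are closed, and $Y_0$ is a cone containing $0$. If $y^k\in Y$, $t_k\to0^+$ and $t_ky^k\to y$, then $(0,y)=\lim t_k(1,y^k)\in C$.

(b) If $y\in\partial p(u)$, then by (4.1) the vector $(1,y)$ is a limit of points $(y_0^k,y^k)\in\operatorname{co}C$. For large $k$, (4.2) gives $y^k/y_0^k\in\operatorname{co}[Y+Y_0]$, and these vectors tend to $y$.

(c) The first implication follows from (b). If $\partial p(u)=\emptyset$, then by (4.1) no element of $N$ has $y_0>0$. So $N$ is a nonempty set of unit vectors in $\{0\}\times Y_0$, and $\{0\}\ne D\subset\{0\}\times\operatorname{cl}\operatorname{co}Y_0$. Apply (4.1).

(d) For every real $\beta\ge\sup_{y\in Y}y\cdot h$, the inequality $y\cdot h\le\beta y_0$ holds on $C$, hence on $N$. Apply (3.2).

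(e) Let $S\supset N$ be the compact set of unit vectors in $C$, and let $h\in H$. The sets $\{(y_0,y)\in S\mid y\cdot h<\beta y_0\}$ are open in $S$, increase with $\beta$, and cover $S$. Hence for some $\beta$,

$$y\cdot h<\beta y_0\quad\text{for all }(y_0,y)\in S.\tag{4.3}$$

By compactness this persists for all $h'$ near $h$, and then $p^\uparrow(u;h')\le\beta$ by (3.2).

(f) If $h\in H$, every sum of one or more nonzero elements of $Y_0$ has negative product with $h$. So $Y_0$ and $\operatorname{co}Y_0$ are pointed. Conversely, if $Y_0$ is pointed, the convex hull of its unit vectors is compact and omits $0$, and strict separation gives an $h\in H$. (If $Y_0=\{0\}$, every $h$ is in $H$.)

In this situation (4.3) shows that the compact set $\operatorname{co}S$ omits $0$. The cone it generates, which is $\operatorname{co}C$, is therefore closed. Thus $D\subset\operatorname{co}C$, and (4.1) and (4.2) give both inclusions. The cone $\partial^0p(u)$ is pointed because $\operatorname{co}Y_0$ is. Finally, if $s=m$, then $Y_0\subset\mathbf R^m_+$ is pointed. ∎

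The corollary that accompanies the theorem in [14] can be obtained without citing a subgradient criterion for Lipschitz continuity.

**Corollary.** *Assume (1.1), $p(u)<\infty$ and $Y_0=\{0\}$. Then $Y$ is nonempty and compact, $p$ is Lipschitz continuous near $u$, and*

$$\emptyset\ne\partial p(u)\subset\operatorname{co}Y,\qquad-\infty<p^\uparrow(u;h)\le\max_{y\in Y}y\cdot h\quad\text{for all }h.$$

**Proof.** Since $y_0>0$ on the compact set $S$, there is a $\kappa>0$ with $|y|<\kappa y_0$ on $S$. So $Y$ is bounded, and everything except Lipschitz continuity follows from (a), (c), (d), (f) and (1.3).

Because $N\subset S$, there is a ball $B$ around $e$ such that all least residuals at points of $B$ satisfy $|y|\le\kappa y_0$. These residuals have nonpositive product with every vector $v=(-\kappa|h|,h)$. Proposition 4 then gives

$$b\in E\cap B,\quad b+v\in B\quad\Rightarrow\quad b+v\in E.$$

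With $b=e$ we get $p(u+h)\le p(u)+\kappa|h|$ for small $h$. Being lower semicontinuous, $p$ is therefore continuous at $u$. We may now take $b=(-p(u'),u')$, and obtain $p(u'+h)\le p(u')+\kappa|h|$ for all $(u',h)$ near $(u,0)$. ∎

## 5. Second-order necessary conditions

Let $x$ be a local solution of $(\mathrm P_u)$. The problem is *calm at $x$* if there is a $\kappa>0$ such that

$$f_0(x')\ge f_0(x)-\kappa|u'-u|\quad\text{for all }(u',x')\text{ near }(u,x)\text{ with }x'\in F(u').\tag{5.1}$$

This is equivalent to the sequential definition in [14], since local optimality covers the case $u'=u$. Parts (b) and (c) of the next theorem are [14, Theorems 7 and 8]. The proof uses only Section 2.

**Theorem 2.** *Let $x$ be a local solution of $(\mathrm P_u)$. Condition (1.1) is not assumed.*

(a) *$\Lambda(u,x)\ne\{0\}$.*

(b) *If $K_0^2(u,x)=\{0\}$, then $K^2(u,x)$ is nonempty and compact.*

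(c) *If $(\mathrm P_u)$ is calm at $x$, then $K^2(u,x)$ is nonempty and closed.*

**Proof.** The set $K^2(u,x)$ is closed by Proposition 1. Adding $|x'-x|^4$ to $f_0(x')$ leaves $\Lambda(u,x)$ unchanged and preserves (5.1). We may thus assume that $x$ is the only minimizer of $f_0$ on $F(u)\cap B$, for some closed ball $B$ around $x$.

(a) Put $a^k=(1/k-f_0(x),u)$. Let $x^k$ minimize $|r(\cdot,a^k)|$ over $B$, and set $\eta^k=(y_0^k,y^k)=r(x^k,a^k)$. Then $|\eta^k|\le|r(x,a^k)|=1/k$, and by (2.2),

$$x^k\in F(u-y^k),\qquad f_0(x^k)\le f_0(x)-1/k+y_0^k.\tag{5.2}$$

By the choice of $B$, (5.2) rules out $\eta^k=0$ and forces every cluster point of $\{x^k\}$ to be $x$. So $x^k\to x$, and $x^k$ is interior to $B$ for large $k$. By Propositions 2 and 1, any cluster point $(y_0,y)$ of $\eta^k/|\eta^k|$ is a unit vector in $\Lambda(u,x)$.

(b) The hypothesis forces $y_0>0$, so $y/y_0\in K^2(u,x)$. If there were $z^k\in K^2(u,x)$ with $|z^k|\to\infty$, a cluster point of $(1,z^k)/|z^k|$ would give a nonzero element of $K_0^2(u,x)$, by Proposition 1.

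(c) Multiplying $f_0$ by a positive constant only rescales $K^2(u,x)$, so we may assume from the start that (5.1) holds with $\kappa=\frac12$. For large $k$, (5.1) and (5.2) give

$$y_0^k\ge1/k+f_0(x^k)-f_0(x)\ge|\eta^k|-\tfrac12|y^k|\ge\tfrac12|\eta^k|.$$

Hence $y_0\ge\frac12$ and $y/y_0\in K^2(u,x)$. ∎
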